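\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\m}{\mathfrak m}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{center}
{\large\bf THE DENSITY OF STATES OF COMPLEX GAUSSIAN BLOCK MATRICES
AS AN OPTIMAL MATCHING PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $M$ be the Hamiltonian of a particle hopping on a finite bipartite
graph, with independent centered complex Gaussian amplitudes of arbitrary
variances. We prove that its average density of states is given exactly by
a classical problem at zero temperature. The average of
$[\eta^2(\eta^2+M^2)^{-1}]_{vv}$ is the probability that the vertex $v$ is
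left unmatched by the heaviest matching of the same graph, with independent
Gumbel weights on edges and unmatched vertices. The identity extends to the
whole law of the matching. It is an exact form of the dimer picture of
Motrunich, Damle and Huse, and it makes the Gade singularity, which we do
not prove, equivalent to a statement about monomers. We give three
applications. We find in closed form the law of the random assignment
problem with Gumbel weights. We bound the integrated density of states near
zero by a power of the energy on every bipartite expander of bounded degree
with comparable variances. Finally, for $N\times N$ Gaussian blocks on a
regular bipartite graph of fixed degree and spectral gap $\gamma$, we prove
that the oscillating density of Br\'ezin, Hikami and Zee appears whenever
$N\gamma\to\infty$, whatever the number of sites.
\end{abstract}

\section{Introduction}

A particle hopping between two sublattices has a Hamiltonian of the form
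\begin{equation}\label{M}
M=\begin{pmatrix}0&C^\dagger\\ C&0\end{pmatrix}.
\end{equation}
If $C$ is a full complex Gaussian matrix, the density of states is known at
every size, and near the origin it oscillates like $y[J_0^2(y)+J_1^2(y)]$
\cite{VZ}. Br\'ezin, Hikami and Zee \cite{BHZ} found the same oscillation
for a lattice of $N\times N$ matrices, by a saddle point calculation for
large $N$ on a fixed lattice. Their exact contour integral method did not
extend to lattices. They also left open what happens when $C$ is sparse, as
it is in the random flux problem.

The oscillation has since been shown to be universal for invariant
one-matrix models \cite{ADMN} and for matrices with identically distributed
entries \cite{TV}. Sparse matrices can behave quite differently. On a chain
the density has Dyson's singularity \cite{Dyson}, and on the square lattice
Gade and Wegner predicted a weaker divergence \cite{Gade}. Motrunich, Damle
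and Huse \cite{MDH} proposed that the logarithms of the low-lying levels be
read from the ground state of a random dimer model, as the energies of
successive pairs of monomers. They predicted an integrated density
$\exp(-c|\log\lambda|^{2/3})$ below the energy $\lambda$. Their
prescription replaces each minor of $C$ by its largest term. This is
legitimate at infinite disorder. At finite disorder it neglects both
entropy and interference.

We show that for complex Gaussian amplitudes a prescription of this kind is
exact, on every bipartite graph and at every energy. Give each edge $ix$
the score $\log\E|C_{ix}|^2$, give each unmatched vertex the score
$\log\eta$, and add an independent standard Gumbel variable to every score.
Then
\begin{equation}\label{main}
\boxed{\;\E\Big[\frac{\eta^2}{\eta^2+M^2}\Big]_{vv}
=\Prob\big(\text{the matching of highest score leaves $v$ unmatched}\big).\;}
\end{equation}
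As a function of $\eta>0$, the left side determines the average density of
states at $v$. Theorem \ref{T1} gives more, namely the entire law of the
optimal matching and of its response to the removal of a vertex.

The correspondence can be used in both directions. For one full matrix it
gives the law of the random assignment problem with Gumbel weights
(Theorem \ref{T4}). For comparison, with exponential costs the mean has a
closed form \cite{LW}, but the description of the law is much more involved
\cite{Was}. In the other direction, an argument about augmenting paths
excludes singularities of the Dyson or Gade type on expanders of bounded
degree with comparable variances (Theorem \ref{T5}). It also bounds the
least singular value from below by a power of the size. The bounds of
\cite{RZ} for general variance profiles need a growing number of entries
per row.

We then return to the lattice of Gaussian matrices on a regular bipartite
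graph (Theorem \ref{T6}). On expanders of fixed degree the limiting
oscillation of \cite{BHZ} is reached uniformly in the number of sites, and
for large fixed $N$ the integrated density near the origin lies between two
multiples of the energy. Work on the local statistics of band matrices,
such as \cite{YY}, ties the block size to the volume. The bulk universality
at fixed degree of \cite{OAI} concerns random graphs, whereas our graph is
deterministic.

Several ingredients are borrowed. The integral of Section 3 is a positive
form of the supersymmetric integral of \cite{BHZ}. That such an integral
can be the law of a classical object, with the fermions producing a sum
over trees, is familiar from reinforced random walks \cite{ST}. Describing
an optimal assignment by dual potentials and a tree of tight edges is
standard in linear programming; for recent probabilistic uses see
\cite{trees}. Gumbel weights simplify directed polymers at zero temperature
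\cite{BD}, and the augmenting path argument follows \cite{LN}. To our
knowledge the equality between the matrix problem and the matching problem
is new.

\section{Block matrices and matchings}

\subsection{The two problems}

Let $A$ and $B$ be finite sets of rows and columns. Let $C_{ix}$, $i\in A$,
$x\in B$, be independent centered circular complex Gaussian variables with
variances $S_{ix}\ge0$. The pairs with $S_{ix}>0$ are the edges of a
bipartite graph. Fix $\eta>0$.

For $I\subset A$ and $J\subset B$ with $|A\setminus I|=|B\setminus J|$, let
$\Delta_{IJ}$ be the minor of $C$ with the rows $I$ and the columns $J$
removed. The empty minor is $1$. By the Cauchy--Binet formula,
\begin{equation}\label{Z}
\mathcal Z:=\eta^{|A|-|B|}\det(\eta^2+C^\dagger C)
=\sum_{I,J}\eta^{|I|+|J|}|\Delta_{IJ}|^2 .
\end{equation}
Given $C$, draw independently
\begin{itemize}
\item a pair $(I,J)$ with probability
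$\eta^{|I|+|J|}|\Delta_{IJ}|^2/\mathcal Z$;
\item a centered complex Gaussian vector $\psi\in\mathbb C^B$ with
covariance $\eta(\eta^2+C^\dagger C)^{-1}$.
\end{itemize}
The same expansion shows that, for a diagonal matrix $u$,
\begin{equation}\label{det}
\E\Big[\prod_{i\in I}(1+u_i)\,\Big|\,C\Big]
=\det\Big(1+u\,\frac{\eta^2}{\eta^2+CC^\dagger}\Big),
\end{equation}
and likewise for $J$ with $C^\dagger C$. When $|A|=|B|=n$, we write
$s_1,\dots,s_n$ for the singular values of $C$, so that the eigenvalues of
$M$ are $\pm s_l$. We put
\[
\theta_l=\frac{\eta^2}{\eta^2+s_l^2},\qquad \Theta=\sum_l\theta_l,\qquad
\mathcal N(\lambda)=\E\,\#\{l:s_l\le\lambda\}.
\]
By \eqref{det}, given $C$ the number $|I|$ is a sum of independent
Bernoulli variables with means $\theta_l$.

For the second problem, attach independent exponential variables
$\tau_{ix}$ and $\tau_v$ of mean $1$ to the edges and the vertices. The
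variables $-\log\tau$ are standard Gumbel. A matching $\m$ is a set of
disjoint edges. If it leaves the rows $I$ and the columns $J$ unmatched,
its weight is
\begin{equation}\label{w}
w(\m)=\prod_{ix\in\m}\frac{S_{ix}}{\tau_{ix}}
\prod_{v\in I\cup J}\frac{\eta}{\tau_v}.
\end{equation}
Almost surely the largest weight $W$ is attained by a single matching
$\m_*$. Its unmatched vertices, or monomers, form the sets $I_*$ and $J_*$.
Let $W^{(x)}$ be the largest weight in the graph with the column $x$
deleted, and put $p^*_x=W^{(x)}/W$.

\subsection{The correspondence}

\begin{theorem}\label{T1}
For every variance profile $S$ and every $\eta>0$,
\begin{equation}\label{law}
\big(I_*,\,J_*,\,(p^*_x)_{x\in B}\big)\ \overset{\rm law}{=}\
\big(I,\,J,\,(|\psi_x|^2)_{x\in B}\big).
\end{equation}
In particular \eqref{main} holds. Moreover, let $\m$ be a matching with
monomer sets $I,J$, and let $C^{\m}$ be the corresponding term of
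$\Delta_{IJ}$, sign included. Then
\begin{equation}\label{kast}
\Prob(\m_*=\m)=\E\,\frac{\eta^{|I|+|J|}\,C^{\m}\,\overline{\Delta_{IJ}}}
{\mathcal Z}.
\end{equation}
\end{theorem}

The proof is in Section 3. Observe that $|C_{ix}|^2$ is distributed as
$S_{ix}\tau_{ix}$, whereas \eqref{w} contains $S_{ix}/\tau_{ix}$. Thus the
theorem is an identity between laws, and does not say that one term
dominates the determinant.

The variances may themselves be random, since we can condition on them. By
Bernstein's theorem, this covers independent hoppings with uniform phases
whenever each $|C_{ix}|^2$ has a completely monotone density.

\subsection{Levels and monomers}

\begin{corollary}\label{C2}
With $\gamma_E$ denoting Euler's constant,
\[
\E\log W=\E\log\mathcal Z+\gamma_E(|A|+|B|).
\]
Suppose further that $|A|=|B|=n$ and that the graph has a perfect matching.
Let $\mathcal E_j$ be the maximum of $\log w$, at $\eta=1$, over the
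matchings with $j$ unmatched rows. Let $\ell_1,\dots,\ell_n$ be independent
standard logistic variables, independent of $C$. Then, for each $j$, the
difference $\mathcal E_{j-1}-\mathcal E_j$ has the law of the $j$-th
smallest of the numbers $\log s_l^2+\ell_l$.
\end{corollary}

\begin{proof}
By \eqref{law}, $\E\log W$ and $\E\log\mathcal Z$ have the same derivative
in $\log\eta$, namely the mean number of monomers. The constant follows by
letting $\eta\to\infty$, when the empty matching dominates.

Two matchings whose sizes differ by two can be exchanged along an
alternating path so that their sizes become equal. This preserves the
product of their weights, so $\mathcal E_j$ is concave in $j$. Hence,
almost surely, $|I_*|\ge j$ if and only if
$\mathcal E_{j-1}-\mathcal E_j<2\log\eta$. On the other side
$\Prob(\log s_l^2+\ell_l<2\log\eta\mid C)=\theta_l$, so $|I|$ has the law
of the number of $l$ satisfying this inequality. Now use \eqref{law} for
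every $\eta$.
\end{proof}

This is the exact version of the prescription in Section III\,C of
\cite{MDH}. It has the following consequence in infinite volume.

\begin{corollary}\label{C3}
Suppose that along a sequence of graphs, for instance growing tori, the
average normalized eigenvalue distribution of $M$ converges weakly to
$\rho$. Then the mean fraction of monomers converges to
$m(\eta)=\int\eta^2(\eta^2+\lambda^2)^{-1}\rho(d\lambda)$. For $c>0$ and
$0<\nu<1$, as the arguments tend to zero,
\[
\log\rho[-\lambda,\lambda]\sim-c|\log\lambda|^\nu
\quad\Longleftrightarrow\quad \log m(\eta)\sim-c|\log\eta|^\nu .
\]
\end{corollary}

\begin{proof}
Average \eqref{main} over $v$. Then use
$\frac12\rho[-\eta,\eta]\le m(\eta)\le\rho[-\lambda,\lambda]+\eta^2/\lambda^2$
with $\eta=\lambda^{1+\epsilon}$, and let $\epsilon\to0$ at the end.
\end{proof}

\section{Use of an auxiliary field}

We prove Theorem \ref{T1} by reducing both problems to one integral over
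vectors $p\in(0,\infty)^B$. The \emph{options} of a row $i$ are its
neighbours, together with a symbol $\partial$ that stands for remaining
unmatched. Put
\[
a_{ix}=S_{ix}p_x,\qquad a_{i\partial}=\eta,\qquad
Z_i=\sum_o a_{io}=\eta+\sum_xS_{ix}p_x .
\]
Fix a matching $\m$ with monomer sets $I,J$, and let $i(x)$ be the partner
of a column $x\notin J$. Define the matrix
\[
T_{xy}=a_{i(x)y}/Z_{i(x)},\qquad x,y\notin J,
\]
and the function
\begin{equation}\label{dens}
\varrho(\m,p)=\eta^{|I|+|J|}\prod_{ix\in\m}S_{ix}\;
e^{-\eta\sum_xp_x}\;\frac{\det(1-T)}{\prod_{i\in A}Z_i}.
\end{equation}

\subsection{The matrix side}

Given $C$, the density of $\psi$ is
\[
\pi^{-|B|}\,\eta^{-|A|}\,\mathcal Z\,
\exp\big(-\eta|\psi|^2-|C\psi|^2/\eta\big).
\]
The factor $\mathcal Z$ cancels the denominator of \eqref{kast}, and we can
then average over $C$ at fixed $\psi$. Put $p_x=|\psi_x|^2$. The variable
$(C\psi)_i$ is complex Gaussian with variance $Z_i-\eta$, so
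$\E\exp(-|(C\psi)_i|^2/\eta)=\eta/Z_i$. Under the probability obtained by
including these factors, the rows remain independent and Gaussian. By the
Sherman--Morrison formula their covariances are
\[
\widetilde\E\,C_{ix}\overline{C_{iy}}
=S_{ix}\Big(\delta_{xy}-\frac{\overline{\psi_x}\,\psi_yS_{iy}}{Z_i}\Big).
\]
Now
$C^{\m}\overline{\Delta_{IJ}}
=\det\big[C_{i(x)x}\overline{C_{i(x)y}}\big]_{x,y\notin J}$,
and the rows of this determinant are independent. Its mean is therefore the
determinant of the means. Conjugation by the diagonal matrix
$\overline\psi$ gives
\[
\widetilde\E\,C^{\m}\overline{\Delta_{IJ}}
=\prod_{ix\in\m}S_{ix}\,\det(1-T).
\]
After integration over the phases of $\psi$ we obtain, for bounded
measurable $\varphi$,
\begin{equation}\label{gauss}
\E\Big[\frac{\eta^{|I|+|J|}C^{\m}\overline{\Delta_{IJ}}}{\mathcal Z}\,
\varphi\big((|\psi_x|^2)_x\big)\Big]=\int\varrho(\m,p)\,\varphi(p)\,dp .
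\end{equation}
Summing over the matchings with given monomer sets turns $C^{\m}$ into
$\Delta_{IJ}$, and gives the law on the right of \eqref{law}. In particular
\begin{equation}\label{one}
\sum_{\m}\int\varrho(\m,p)\,dp=1 .
\end{equation}

\subsection{The matching side}

It remains to show that $\varrho$ is the joint density of $(\m_*,p^*)$.
Write $\tau_{i\partial}=\tau_i$. Let $\m'$ be any matching, let $o'(i)$ be
the option that it gives to the row $i$, and let $J'$ be its set of
unmatched columns. For every positive vector $p$,
\begin{equation}\label{cert}
w(\m')\prod_{x\in B}p_x=\prod_{i\in A}\frac{a_{io'(i)}}{\tau_{io'(i)}}
\prod_{x\in J'}\frac{\eta p_x}{\tau_x}.
\end{equation}

A \emph{forest} for $\m$ is a map $F$ that assigns to each $x\notin J$ an
option of the row $i(x)$, in such a way that the iterates of $F$ lead every
column into $J\cup\{\partial\}$. In particular $F(x)\ne x$. Given $\m$ and
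$F$, define $p\in(0,\infty)^B$ and $q\in(0,\infty)^A$ by
\begin{equation}\label{change}
\begin{aligned}
&\tau_x=\eta p_x\quad(x\in J),\qquad\qquad
\tau_{i\partial}=q_i\,a_{i\partial}\quad(i\in I),\\
&\tau_{iF(x)}=q_i\,a_{iF(x)},\quad \tau_{ix}=q_i\,a_{ix}
\qquad(x\notin J,\ i=i(x)).
\end{aligned}
\end{equation}
These $|A|+|B|$ equations are solved successively, in order of distance
from $J\cup\{\partial\}$ along $F$. They define a triangular change of
variables between two positive orthants, with Jacobian
\[
\eta^{|I|+|J|}\prod_{x\notin J}a_{i(x)F(x)}\,q_{i(x)}S_{i(x)x}.
\]
Let $\Omega(\m,F)$ be the event that all the variables not appearing in
\eqref{change} satisfy
\[
\tau_{io}>q_i\,a_{io},\qquad \tau_x>\eta p_x .
\]
Integrating these variables out, we find that on $\Omega(\m,F)$ the pair
$(p,q)$ has density
\begin{equation}\label{pq}
\eta^{|I|+|J|}\,e^{-\eta\sum_xp_x}\prod_{i\in A}e^{-q_iZ_i}
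\prod_{x\notin J}q_{i(x)}\,S_{i(x)x}\,a_{i(x)F(x)} .
\end{equation}

On $\Omega(\m,F)$ the right side of \eqref{cert} is at most
$\prod_iq_i^{-1}$, with equality for $\m'=\m$. Hence
\begin{equation}\label{Wpq}
\m_*=\m,\qquad W^{-1}=\prod_iq_i\prod_xp_x .
\end{equation}
The same bound in the graph without the column $x$ gives
$W^{(x)}\le p_xW$. This bound is attained. If $x\in J$, use $\m$.
Otherwise follow $x_0=x$, $x_{j+1}=F(x_j)$ until $J\cup\{\partial\}$ is
reached, and move each row $i(x_j)$ to the option $x_{j+1}$. The result is
a matching that avoids $x$ and uses only equalities from \eqref{change}.
Thus $p=p^*$.

It follows that the weights determine $\m$ and $p$. They also determine
$F(x)$, which is the only option other than $x$ that minimizes
$\tau_{i(x)o}/a_{i(x)o}$. The events $\Omega(\m,F)$ are therefore disjoint,
up to null sets.

Next, the row $x$ of $1-T$ is
\[
\sum_o\frac{a_{i(x)o}}{Z_{i(x)}}\,(\delta_x-\delta_o),
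\]
where $\delta_o$ is the coordinate vector of $o$, and $\delta_o=0$ for
$o\in J\cup\{\partial\}$. Expand the determinant by multilinearity. The
determinant with rows $\delta_x-\delta_{F(x)}$ is $0$ if $F$ has a cycle,
and $1$ otherwise. So
\begin{equation}\label{tree}
\det(1-T)=\sum_{\text{forests }F}\ \prod_{x\notin J}
\frac{a_{i(x)F(x)}}{Z_{i(x)}} .
\end{equation}
Integrating \eqref{pq} over $q$ gives $Z_i^{-1}$ for an unmatched row and
$Z_i^{-2}$ for a matched row. The sum over $F$ is then exactly
$\varrho(\m,p)$. By \eqref{one}, the events $\Omega(\m,F)$ have total
probability one. Hence $\varrho$ is the density of $(\m_*,p^*)$.
Comparison with \eqref{gauss} proves \eqref{law} and \eqref{kast}, and
\eqref{main} follows from \eqref{det}. \qed

\subsection{A sum rule}

Let $I_0\subset A$. For matchings with $I\supset I_0$, the function
$\varrho(\m,p)\prod_{i\in I_0}(Z_i/\eta)$ is the density \eqref{dens} of
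the graph with the rows $I_0$ deleted. Its total mass is one. Evaluating
$Z_i$ at $p_x=|\psi_x|^2$, we get
\begin{equation}\label{sum}
\E\Big[\mathbf 1(I_0\subset I)\prod_{i\in I_0}Z_i\Big]=\eta^{|I_0|}.
\end{equation}
In Section 6 these identities will produce the Bessel functions.

\section{The one-matrix problem}

For a full matrix the law of $\psi$ follows from unitary invariance, and we
can read off the solution of the matching problem.

\begin{theorem}\label{T4}
Let $\tau_{ix}$, $1\le i,x\le n$, be independent exponential variables of
mean $1$, and let $\Pi_n=\min_\sigma\prod_i\tau_{i\sigma(i)}$, the minimum
being over permutations. Then $\Pi_n$ has the law of
$\prod_{i=1}^nG_iU_i$, where the $G_i$ are independent with density
$te^{-t}$, and $(U_0,\dots,U_n)$ is an independent uniform point of the
simplex. Consequently, for $s>-1$,
\begin{equation}\label{mellin}
\E\,\Pi_n^s=\frac{n!\;\Gamma(1+s)^n\,\Gamma(2+s)^n}{\Gamma(n+1+ns)} .
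\end{equation}
\end{theorem}

\begin{proof}
Take $S_{ix}=1$ and let $\eta\to0$. With probability tending to one,
$\m_*$ is perfect and $W^{-1}=\Pi_n$. All the $Z_i$ equal
$Z=\eta+\sum_xp_x$. By \eqref{pq}, given $p$ and a perfect $\m_*$, the
variables $G_i=q_iZ$ are independent with density $te^{-t}$. By
\eqref{Wpq},
\[
W^{-1}=\prod_iG_i\prod_x\frac{p_x}{Z}.
\]
By Theorem \ref{T1} we may compute the law of $p$ from $\psi$. The vector
$\psi/\sqrt\eta$ converges in law to $\chi=C^{-1}\xi$, where $\xi$ is an
independent standard complex Gaussian vector. So the ratios $p_x/Z$
converge jointly in law to $|\chi_x|^2/(1+|\chi|^2)$. The vector
$(1,\chi)$ spans the kernel of the $n\times(n+1)$ Gaussian matrix
$(-\xi,\,C)$, and this kernel is a uniformly distributed line. The
normalized squared moduli of its coordinates are therefore uniform on the
simplex. Formula \eqref{mellin} is Dirichlet's integral.
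\end{proof}

Thus the optimal assignment with Gumbel scores, $-\log\Pi_n$, has mean and
variance
\[
n\Big(\gamma_E-1+\sum_{j\le n}\frac1j\Big),\qquad
n\Big(\frac{\pi^2}{3}-1\Big)-n^2\sum_{j>n}\frac1{j^2}.
\]

\section{Sparse matrices}

We now use matchings to study the matrix. Many small singular values mean
many monomers, and on an expanding graph some of these are joined by a
short alternating path.

\begin{theorem}\label{T5}
Let $|A|=|B|=n\ge2$. Suppose that all degrees are at most $d$, and that
$\kappa^{-1}\le S_{ix}\le\kappa$ on the edges. Suppose that for some
$0<\beta\le1$, every subset $U$ of $A$ or of $B$ with $|U|\le n/2$ has at
least $(1+\beta)|U|$ neighbours. Put $b=2d\sqrt\kappa$ and
$\alpha=\log(1+\beta)/(8\log b)$. Then, for all $\lambda>0$,
\[
\Prob\big(\min_ls_l\le\lambda\big)\le\mathcal N(\lambda)
\le28\,b\,n\,\lambda^\alpha .
\]
\end{theorem}

\begin{proof}
We may assume $\lambda<1$. Take $\eta=\lambda$ and an integer $r\ge0$. For
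a simple path from a row $i$ to a column $x$, with $k$ edges numbered in
order, put
\[
R=\frac1{\tau_i\tau_x}\prod_{\text{odd edges}}\frac{\tau}{S}
\prod_{\text{even edges}}\frac{S}{\tau}.
\]
Since $\E\tau^{\pm1/2}\le\sqrt\pi$, Markov's inequality gives
$\Prob(R\ge\eta^{-2})\le\pi\eta(\pi\kappa)^{k/2}$. Call a vertex
\emph{bad} if it is an end of such a path with $k\le4r+1$ and
$R\ge\eta^{-2}$. At most $d^k$ paths of length $k$ start at a vertex, so
the mean number of bad vertices is at most $4\pi n\eta\,b^{4r+1}$.

Direct the edges of $\m_*$ from $B$ to $A$, and the other edges from $A$ to
$B$. Exchanging matched and unmatched edges along a simple directed path
from $I_*$ to $J_*$ multiplies the weight by $(\eta^2R)^{-1}$. By
optimality, both ends of any such path of length at most $4r+1$ are bad.

Let $I'\subset I_*$ and $J'\subset J_*$ consist of the monomers that are
not bad, and suppose that both sets have more than $n(1+\beta)^{-r}$
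elements. Let $U_j$ be the set of rows that can be reached from $I'$ in at
most $2j$ steps. Every neighbour of $U_j$ can be reached in at most $2j+1$
steps. For $j\le r$ it must therefore be matched, and its partner lies in
$U_{j+1}$. Thus $|U_{j+1}|\ge(1+\beta)|U_j|$ as long as $|U_j|\le n/2$.
It follows that $|U_r|>n/2$, and that $U_r$ has more than $n/2$ neighbours.

In the same way, more than $n/2$ columns lead to $J'$ in at most $2r$
steps. One of them is a neighbour of $U_r$. This gives a directed path from
$I'$ to $J'$ of length at most $4r+1$, a contradiction.

Since $|I_*|=|J_*|$, Theorem \ref{T1} now yields
\[
\tfrac12\mathcal N(\eta)\le\E\Theta=\E|I_*|
\le n(1+\beta)^{-r}+4\pi n\eta\,b^{4r+1}.
\]
With $r=\lfloor\log(1/\eta)/(8\log b)\rfloor$, the right side is at most
$2n\eta^\alpha+4\pi bn\eta^{1/2}\le14bn\eta^\alpha$.
\end{proof}

\section{Lattice of matrices}

Take a $d$-regular bipartite graph with $L$ sites. Each site carries $N$
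indices, and each link carries an independent $N\times N$ complex Gaussian
block with entries of variance $1/(Nd)$. The matrix $C$ has size $n=NL/2$.
We denote the sites carrying columns by $X$, and those carrying rows by
$Y$.

Write $\avg$ and $\Var$ for the mean and variance over a sublattice, and
$\langle\cdot\rangle_Y$ and $\Var_Y$ for those over the $d$ neighbours of
$Y$. Let $\sigma$ be the norm of the map $f\mapsto\langle f\rangle$ on
functions of mean zero. The spectral gap $\gamma=1-\sigma^2$ is the same
for the two sublattices, and
\begin{equation}\label{gap}
\avg\Var_Y(f)\ge\gamma\Var(f).
\end{equation}

\begin{theorem}\label{T6}
{\rm(a)} There is a constant $K$, depending only on $d$, such that if
$N\gamma\ge K$ then
\[
K^{-1}n\lambda\le\mathcal N(\lambda)\le Kn\lambda
\qquad\text{for } K/n\le\lambda\le\gamma/K .
\]
{\rm(b)} Along any sequence of lattices with $d$ fixed and
$N\gamma\to\infty$, and for every continuous $f$ of compact support in
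$[0,\infty)$,
\begin{equation}\label{bessel}
\E\sum_lf(ns_l)\longrightarrow
\int_0^\infty f(t)\,2t\,\big[J_0^2(2t)+J_1^2(2t)\big]\,dt .
\end{equation}
\end{theorem}

For a family of expanders $\gamma$ is bounded below, and neither statement
restricts $L$.

\subsection{Flatness of the auxiliary field}

Let $P_X=N^{-1}\sum_{x\in X}p_x$ and $\bar P=\avg P$. For $i\in Y$ we have
$Z_i=Z_Y:=\eta+\langle P\rangle_Y$. For a random function on a sublattice
put $\|f\|_r=(\E\avg|f|^r)^{1/r}$. The norms of $P$ are finite, since the
covariance of $\psi$ is at most $1/\eta$.

\begin{lemma}\label{flat}
For each $r\ge2$ there is $c(r,d)\ge1$ such that
\begin{equation}\label{eps}
\|P-\bar P\|_r\le\epsilon\,(1+\|P\|_r),\qquad
\epsilon^r=c(r,d)\,\frac{N^{-1}+\eta}{\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The numbers $a_{io}=a_{Yo}$ depend only on the site $Y$ of $i$. Hence
$T=UV$, with $U_{xY}=\mathbf 1(i(x)\in Y)$ and $V_{Yy}=a_{Yy}/Z_Y$, and
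$\det(1-T)=\det(1-VU)$. The row $Y$ of $1-VU$ is
\[
\sum_o\frac{a_{Yo}}{Z_Y}\,(\delta_Y-\delta_{Y(o)}),
\]
where $Y(o)$ is the site of the partner of $o$, and $\delta_{Y(o)}=0$ for
$o\in J\cup\{\partial\}$. As in \eqref{tree}, the determinant is a sum of
products $\prod_Ya_{Yo(Y)}/Z_Y$ with coefficients $0$ or $1$. There is now
only one factor per site. By \eqref{dens}, the law of $p$ is a finite
mixture of laws with densities proportional to
\[
e^{-\eta\sum_xp_x}\prod_YZ_Y^{-N-1}\prod_{Y:\,o(Y)\ne\partial}p_{o(Y)} .
\]
Under such a law let $\nu_X\le d$ be the number of $Y$ with $o(Y)\in X$.
Integration by parts with the vector field
$P_X^r\sum_{x\in X}p_x\,\partial/\partial p_x$ gives
\[
\E\,P_X^r\Big(N+r+\nu_X-N\eta P_X
-(N+1)\sum_{Y\sim X}\frac{P_X}{dZ_Y}\Big)=0 .
\]
There are no boundary terms, since $Z_Y\ge\eta$. Averaging over $X$ and
over the mixture, we get
\[
\E\avg\frac{\langle P^{r+1}\rangle_Y}{Z_Y}
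\le\Big(1+\frac{r+d}{N}\Big)\|P\|_r^r .
\]
Now $Z_Y^{-1}\ge\langle P\rangle_Y^{-1}-\eta\langle P\rangle_Y^{-2}$, and
$P_X\le d\langle P\rangle_Y$ for $X\sim Y$. Therefore
\begin{equation}\label{energy}
\E\avg\Big[\frac{\langle P^{r+1}\rangle_Y}{\langle P\rangle_Y}
-\langle P^r\rangle_Y\Big]
\le\frac{r+d}{N}\|P\|_r^r+d^2\eta\,\|P\|_r^{r-1}.
\end{equation}

The bracket is the covariance of $P$ and $P^r$ over the neighbours of $Y$,
divided by $\langle P\rangle_Y$. Let $a$ and $ta$ be the largest and the
smallest values of $P$ on these neighbours. The bracket is then at least
\[
\frac{a^r(1-t)(1-t^r)}{d^2}\ge\frac{2a^r(1-t^{r/2})^2}{rd^2}
\ge\frac{2}{rd^2}\Var_Y(P^{r/2}).
\]
Finally, define $P_0$ by $P_0^{r/2}=\avg P^{r/2}$. Then
\[
\Var(P^{r/2})\ge\avg|P-P_0|^r\ge2^{-r}\avg|P-\bar P|^r .
\]
These two bounds, with \eqref{gap} and \eqref{energy}, prove the lemma.
\end{proof}

\subsection{Consequences of the sum rule}

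Put $\zeta=n\eta$. Let $e_m$ and $h_m$ be the elementary and the complete
symmetric polynomials in $\theta_1,\dots,\theta_n$, and write
$(k)_m=k(k-1)\cdots(k-m+1)$. Given $C$, the variable
$\zeta\bar P=\eta|\psi|^2$ is a sum of independent exponential variables
with means $\theta_l$. Thus
\begin{equation}\label{eh}
\E\big[(|I|)_m\mid C\big]=m!\,e_m,\qquad
\E\big[(\zeta\bar P)^m\mid C\big]=m!\,h_m .
\end{equation}

Let $g_i=[\eta(\eta^2+CC^\dagger)^{-1}]_{ii}$, and let $g_Y$ be its mean
over $i\in Y$. By \eqref{det} and Hadamard's inequality, distinct rows
$i_1,\dots,i_m$ all belong to $I$ with conditional probability at most
$\prod_j\eta g_{i_j}$. Also $g_Y=\E[P'_Y\mid C]$, where $P'$ is the field
obtained by exchanging rows and columns. Lemma \ref{flat} applies to $P'$
as well, and $\bar P'$ has the same law as $\bar P$.

Fix $m\ge1$, take $r=2m$, and put $R=1+\|\bar P\|_r$. Assume that
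$\epsilon\le\frac12$ in \eqref{eps}. Then $\eta\le\epsilon$, and the lemma
gives $1+\|P\|_r\le2R$, and the same for $P'$. Consequently
\[
\|g_Y\|_r\le2R,\qquad\|Z_Y\|_r\le2R,\qquad
\|Z_Y-\bar P\|_r\le3\epsilon R .
\]

Sum \eqref{sum} over the ordered $m$-tuples of distinct rows. The right
side becomes $(n)_m\eta^m$. If every $Z_i$ is replaced by $\bar P$, the
left side becomes $m!^2\zeta^{-m}\E[e_mh_m]$. This follows from \eqref{eh},
because $I$ and $\psi$ are independent given $C$. For the same reason, the
error in the replacement is at most
\[
\zeta^m\,\E\avg_{Y_1,\dots,Y_m}\ \prod_jg_{Y_j}\,
\Big|\prod_jZ_{Y_j}-\bar P^m\Big| .
\]
Telescope the difference and apply H\"older's inequality to the $2m$
factors of each term. We obtain
\begin{equation}\label{star}
\Big|\frac{m!^2}{\zeta^{2m}}\,\E[e_mh_m]-\frac{(n)_m}{n^m}\Big|
\le2m\,\epsilon\,(2R)^{2m}.
\end{equation}

This inequality also bounds $R$. Since $\theta_l\le1$, we have
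$m!\,e_m\ge(\Theta/2)^m$ when $\Theta\ge2m$. We always have
$m!\,h_m\ge\Theta^m$. So \eqref{star} implies
\[
\E(\Theta/\zeta)^{2m}\le(2m/\zeta)^{2m}
+2^m\big[1+2m\epsilon(2R)^{2m}\big].
\]
On the other hand, \eqref{eh} and $h_{2m}\le\Theta^{2m}$ give
$R^{2m}\le4^m[1+(2m)!\,\E(\Theta/\zeta)^{2m}]$. If $\epsilon$ is below a
constant depending only on $m$, the term containing $\epsilon$ can be
absorbed. We conclude that
\begin{equation}\label{mom}
\big(\E(\Theta/\zeta)^{2m}\big)^{1/2m}\le R\le c_m(1+\zeta^{-1}),
\end{equation}
where the first inequality is Jensen's.

\subsection{Behavior near the origin}

\begin{proof}[Proof of Theorem \ref{T6}]
(a) Suppose that $\zeta\ge1$ and that $(N^{-1}+\eta)/\gamma$ is below a
sufficiently small constant depending on $d$. For $m=1$, \eqref{star} and
\eqref{mom} give $\frac12\le\E(\Theta/\zeta)^2\le\frac32$. For $m=2$,
\eqref{mom} bounds the fourth moment. By H\"older's inequality there is an
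absolute constant $0<c<1$ such that
\[
c\,n\eta\le\E\Theta\le2n\eta .
\]
The upper bound follows from $\mathcal N(\eta)\le2\E\Theta$. For the lower
bound, use
\[
\frac{\eta^2}{\eta^2+s^2}\le\mathbf 1(s\le\lambda)
+\frac{2\eta^2}{\lambda^2}\,\frac{\lambda^2}{\lambda^2+s^2}.
\]
With $\eta=c\lambda/8$, this gives
$\mathcal N(\lambda)\ge cn\eta-4n\eta^2/\lambda=c^2n\lambda/16$.

(b) Fix $\zeta>0$. Then $\eta=\zeta/n\le\zeta/N$, so $\epsilon\to0$ for
every $m$. Also $n\to\infty$. By \eqref{mom} every moment of $\Theta$ stays
bounded, and by \eqref{star}
\[
m!^2\,\E[e_mh_m]\longrightarrow\zeta^{2m}.
\]
Lemma \ref{unique} of the appendix, applied to the points $t_l=ns_l$, shows
that these relations imply \eqref{bessel}.
\end{proof}

\section{Discussion}

The average density of states of a chiral complex Gaussian matrix has been
expressed by a probability in which no phases remain. Gaussian determinants
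\cite{Barv} and maxima with Gumbel noise \cite{HJ} have both been used to
estimate partition functions. Corollary \ref{C2} shows that, for bipartite
matchings, the two estimates of the free energy have the same mean up to an
explicit constant.

For the square lattice the problem has been transformed but not solved. By
Corollary \ref{C3}, the prediction of \cite{MDH} holds for random flux with
Gaussian amplitudes if and only if the monomer density of the planar
optimal matching satisfies $\log m(\eta)\sim-c|\log\eta|^{2/3}$. We have
not proved either statement. On a torus of fixed dimension,
Theorem \ref{T6}(b) requires the side to be $o(\sqrt N)$. It says nothing
about a large planar lattice at fixed $N$.

The form of the distribution was used in Section 3.1, where the tilted
covariance of a row is computed. For hoppings of modulus one, which is the
form of the random flux problem mentioned in \cite{BHZ}, this covariance is
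different. For real entries, even the normalization of the tilt depends on
the phases of $\psi$. Theorem \ref{T1} covers neither case.

\appendix
\section{Identification of the Bessel density}

\begin{lemma}\label{unique}
Consider a sequence of finite random families of points $t_l\ge0$. For
$z>0$ put $\theta_l=z/(z+t_l^2)$, and define $\Theta(z)$, $e_m(z)$ and
$h_m(z)$ as above. Suppose that, for all $z>0$ and $m\ge1$,
\[
\limsup\E\,\Theta(z)^m<\infty,\qquad m!^2\,\E[e_m(z)h_m(z)]\to z^m .
\]
Then the mean counting measures converge vaguely on $[0,\infty)$ to
$2t[J_0^2(2t)+J_1^2(2t)]\,dt$.
\end{lemma}

\begin{proof}
The functions $\Xi(u)=\prod_l(u+t_l^2)/(1+t_l^2)$ satisfy
$|\Xi(u)|\le e^{|u-1|\Theta(1)}$. Their laws are therefore tight for
locally uniform convergence. Let $\Xi$ now denote a subsequential limit. It
is entire, its Taylor coefficients are nonnegative, and $\Xi(1)=1$. For
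$\operatorname{Re}v>0$ we have
$|\Xi(v)|\ge\Xi(\operatorname{Re}v)>0$, the last inequality by Hurwitz's
theorem.

The expansions
\[
\frac{\Xi(z+zu)}{\Xi(z)}=\sum_me_m(z)u^m,\qquad
\frac{\Xi(z)}{\Xi(z-zu)}=\sum_mh_m(z)u^m
\]
define $e_m$ and $h_m$ as continuous functionals of $\Xi$. Since
$0\le e_m\le h_m\le\Theta^m$, uniform integrability gives
$\E[e_mh_m]=z^m/m!^2$ in the limit. In particular
$\E e_m\le z^{m/2}/m!$. Hence, for $a,z>0$,
\begin{equation}\label{dom}
\E\sup_{|u|\le a,\ \operatorname{Re}v\ge z}
\Big|\frac{\Xi(u)}{\Xi(v)}\Big|
\le\E\,\frac{\Xi(z+a)}{\Xi(z)}\le e^{a/\sqrt z}.
\end{equation}
So $\Phi(u,v)=\E[\Xi(u)/\Xi(v)]$ is holomorphic for $u\in\mathbb C$ and
$\operatorname{Re}v>0$, and may be differentiated under the expectation.
The hypothesis becomes
\begin{equation}\label{diag}
(\partial_u\partial_v)^m\Phi(z,z)=(-1/z)^m,\qquad m\ge0,\ z>0 .
\end{equation}

We compare $\Phi$ with the known ratio of determinants in the chiral
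ensemble \cite{DOTV}. Put $f(u)=I_0(2\sqrt u)$, $g(v)=2K_0(2\sqrt v)$ and
\[
\Phi_0(u,v)=uf'(u)\,g(v)-f(u)\,vg'(v).
\]
We have $(uf')'=f$ and $(vg')'=g$, as well as
\[
f^{(m)}(u)=u^{-m/2}I_m(2\sqrt u),\qquad
g^{(m)}(v)=2(-1)^mv^{-m/2}K_m(2\sqrt v).
\]
The Wronskian relation $I_m(y)K_{m+1}(y)+I_{m+1}(y)K_m(y)=1/y$ then shows
that $\Phi_0$ also satisfies \eqref{diag}.

Let $\Psi=\Phi-\Phi_0$. In the variables $u=a+b$, $v=a-b$ we have
$4\partial_u\partial_v=\partial_a^2-\partial_b^2$. Induction on $m$ shows
that $\partial_b^{2m}\Psi$ vanishes at $b=0$. By analytic continuation,
\[
\Psi(u,v)=-\Psi(v,u)\qquad(\operatorname{Re}u>0,\ \operatorname{Re}v>0).
\]

Fix $z>0$. By this symmetry, \eqref{dom} and the decay of $K_0$ and $K_1$,
the entire function $\Psi(\cdot,z)$ is bounded on
$\operatorname{Re}u\ge1$. For $|u|\ge1$, positivity of the Taylor
coefficients gives
\[
|\Phi(u,z)|\le\Phi(|u|,z)=\Phi_0(|u|,z)+O(1)=O\big(e^{3\sqrt{|u|}}\big).
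\]
Thus $\Psi(\cdot,z)$ has order at most $\frac12$. An entire function of
order less than one that is bounded on a line is constant, by the
Phragm\'en--Lindel\"of theorem. Since $\Psi(z,z)=0$, we have
$\Phi=\Phi_0$.

This holds for every subsequential limit. Along the original sequence,
therefore,
\begin{align*}
\E\,\Theta(z)\longrightarrow z\,\partial_u\Phi_0(z,z)
&=2z\,(I_0K_0+I_1K_1)(2\sqrt z)\\
&=\int_0^\infty\frac{z}{z+t^2}\,2t\,[J_0^2(2t)+J_1^2(2t)]\,dt .
\end{align*}
The last step uses
$\int_0^\infty tJ_\nu^2(2t)(z+t^2)^{-1}dt=(I_\nu K_\nu)(2\sqrt z)$
\cite[6.541]{GR}. Convergence of these Stieltjes transforms for all $z>0$
implies vague convergence of the measures.
\end{proof}

\end{document}
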